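# How Transmission Time Variability Moves the Optimal PHY Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with Poisson arrivals, a finite buffer and a static channel chooses, for each packet, between a slow reliable operating point and a fast unreliable one. The throughput-optimal rule uses the slow point up to a backlog threshold. Shifrin et al. conjectured that this threshold increases with the variability of the transmission time. We study the conjecture for transmission times that share a finite-variance shape, with shapes compared in the convex order. For large buffers, there is exactly one arrival rate at which it holds for all loss probabilities: the rate of the fast point. When the arrival rate lies strictly between the two transmission rates, we find a sharp distribution-free ceiling on the limiting ratio of threshold to buffer size. As variability increases, this ratio can follow any finite sequence of positive values below the ceiling. For a fixed buffer of at least three packets, the threshold can follow every infinite sequence if and only if the two points have equal throughput without waiting room.

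## I. Introduction

Threshold rules are attractive for physical layer (PHY) configuration because one number describes the whole policy. That number depends on the distribution of the transmission time, which a designer seldom knows exactly. It is therefore useful to know in which direction it moves when the distribution changes.

Shifrin, Menasché, Cohen, Gurewitz and Goeckel [1] modeled the choice between two operating points as a semi-Markov decision process (SMDP). For deterministic, uniform and exponential transmission times, they found optimal thresholds 3, 4, 6 in one experiment and 12, 15, 21 in another. They conjectured that the threshold increases with variability [1, Sec. V-B].

Two effects compete. Variability makes an empty buffer more likely, which favors the slow point. It also makes overflow more likely, which favors the fast point. We determine how far the observation of [1] extends. Both experiments use rates and loss probabilities for which we prove the conjecture for large buffers. The second, however, sits at an exceptional load, and an arbitrarily small decrease in its arrival rate makes the conjecture false.

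### A. Main contribution

The results concern long-run throughput in the model of Section II, with arrival rate $\lambda$, transmission rates $\mu_a<\mu_b$ and buffer size $B$.

**Large-buffer classification:** The conjecture holds for all loss probabilities if and only if $\lambda=\mu_b$. For $\lambda<\mu_b$ we decide it for every choice of loss probabilities. For $\lambda>\mu_b$ it fails on a single interval of an explicit parameter, whose upper endpoint we bound from both sides (Theorem 1).

**Sharp range of the threshold:** For $\mu_a<\lambda<\mu_b$, we compute the supremum over all shapes of the limiting threshold-to-buffer ratio. Every finite sequence of smaller positive ratios occurs along a chain of increasingly variable shapes (Theorem 2).

**Fixed buffers:** For $B\ge3$, we characterize the parameters for which the threshold can follow every infinite sequence (Theorem 3). The chains in Theorems 2 and 3 increase in van Zwet's convex transform order, so this much stronger notion of variability does not rescue the conjecture.

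### B. Related work

The threshold theorem of [1], and of its journal version [2], concerns exponential transmission times. Karnik and Rosenberg [3] obtain a threshold rule in another rate–reliability model. Schassberger [4] studies service selection in a finite M/G/1 queue. Our preliminary proof that thresholds are optimal uses the skip-free argument of Stidham and Weber [5], and we do not claim it as new. Convolution recurrences like ours go back to Takács [6]. Abramov [7] applies their asymptotics to a dam with two service laws.

For an uncontrolled finite queue, the loss probability is monotone in the convex order of the service time [8]. Such results compare performance, whereas the conjecture compares optimal decisions. The closest analogue we know is in inventory theory, where lead time variability can move the optimal base stock in either direction [9]. We know of no earlier proof or disproof of the conjecture of [1].

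## II. System model and metrics

We use the model of [1] with a static channel and unobserved packet sizes.

**1) Arrival process.** Packets arrive as a Poisson process of rate $\lambda$. The system holds at most $B\ge2$ packets, including the one in transmission. Time is measured in units of $1/\lambda$.

**2) Operating points.** Before each transmission, the transmitter selects $u\in\{a,b\}$. Point $u$ has load $\rho_u=\lambda/\mu_u$ and success probability $r_u=1-p_u$. The packet leaves whether or not it is received. We assume
$$\delta_\rho:=\rho_a-\rho_b>0,\qquad \delta_r:=r_a-r_b>0,\qquad c:=r_b\rho_a-r_a\rho_b>0 .$$
The last condition says that $b$ has the larger saturated goodput, so neither point dominates. Note that $c=r_b\delta_\rho-\rho_b\delta_r$.

**3) Transmission times.** A transmission at point $u$ lasts $\rho_uS$. The *shape* $S\ge0$ has mean one and finite variance, and is drawn independently for each packet.

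**4) Performance criterion.** We maximize the long-run rate of successful packets. Threshold $t\in\{0,\dots,B-1\}$ selects $a$ exactly when at most $t$ packets are present. Its throughput is $g_t$. We write $T_B(S)$ for an optimal threshold, and all statements hold for every choice in case of ties.

**5) Variability.** We write $S\prec S'$ if the laws differ and $\mathbb E(S-x)^+\le\mathbb E(S'-x)^+$ for all $x$. This is the convex order. The three shapes of [1] increase in it.

We call $S'$ a *convex transform* of $S$ if it has the law of $h(S)$, with $h$ increasing and convex and $h(0)=0$ [10]. For distinct shapes this implies $S\prec S'$ [11, Sec. 4.B]. In a *convex transform chain*, each shape is a convex transform of its predecessor.

The parameters $(\rho_a,\rho_b,r_a,r_b)$ are called **monotone** if, for every pair $S\prec S'$, we have $T_B(S)\le T_B(S')$ for all sufficiently large $B$. This is our large-buffer formulation of the conjecture.

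## III. SMDP solution

### A. An exact optimality criterion

Let $A_u$ be the number of arrivals during a transmission at point $u$. For $j\ge0$, put
$$q^u_j=\mathbb P(A_u>j),\qquad d_j=q^a_j-q^b_j>0.$$
Define positive sequences $\nu^u$, $W^u$ and $\zeta$ by
$$\sum_{m\ge0}\nu^u_mw^m=\frac1{1-\sum_jq^u_jw^j},\qquad W^u_n=\sum_{m=0}^{n-1}\nu^u_m,\qquad \zeta_m=\sum_{j=0}^md_j\nu^b_{m-j}.$$
For $1\le t\le B-1$, let
$$G_B(t)=\delta_r+r_b\sum_{m=0}^{B-t-1}\zeta_m-cW^b_{B-1}-c\sum_{n=1}^{t-1}W^a_n\zeta_{B-n-1}.\tag{1}$$
This function is strictly decreasing in $t$.

**Lemma 1.** *Every optimal stationary deterministic policy is a threshold policy, and $g_t-g_{t-1}$ has the sign of $G_B(t)$. In particular, $G_B(t)>0$ implies $T_B\ge t$, and $G_B(t)<0$ implies $T_B<t$.*

The proof is in Appendix A. The lemma also shows that throughput is unimodal in the threshold, as seen numerically in [1].

Since $\sum_jq^u_j=\rho_u$, we have $W^u_n\uparrow1/(1-\rho_u)$ when $\rho_u<1$. Thus, for $\rho_b<1$, we have $\sum_m\zeta_m=\delta_\rho/(1-\rho_b)$, and as $B\to\infty$,
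$$G_B(t)=\frac{\delta_r}{1-\rho_b}+o(1)-r_b\sum_{m\ge B-t}\zeta_m-c\sum_{n=1}^{t-1}W^a_n\zeta_{B-n-1},\tag{2}$$
where the $o(1)$ term does not depend on $t$.

### B. Decay rates

Let $S_e$ have tail $\mathbb P(S_e>x)=\mathbb E(S-x)^+$, and let $S^*$ be the size-biased version of $S$. With $f(x)=(1-e^{-x})/x$ and $f(0)=1$, put
$$L(x)=\mathbb Ee^{-xS_e}=\frac{1-\mathbb Ee^{-xS}}x=\mathbb Ef(xS^*).$$
Then
$$\sum_jq^u_jw^j=\rho_uL(\rho_u(1-w)).\tag{3}$$

Suppose that $\rho_u\ge1$ or that $S$ is bounded. Then $\rho_uL(\rho_us)=1$ has a unique real root $s_u$. It is less than one and has the sign of $\rho_u-1$. Put
$$z_u=1-s_u,\qquad \theta_u=|\log z_u|.$$
Let $\sigma_u$ be the value of $s_u$ for the deterministic shape $S\equiv1$. For $\rho_u\ne1$, it is the nonzero root of $\sigma=1-e^{-\rho_u\sigma}$.

We use the renewal theorem [12, Ch. XIII] in the following form. If $(\pi_j)_{j\ge0}$ is a probability distribution with $\pi_1>0$ and finite mean, then the coefficients of $1/(1-\sum_j\pi_jw^j)$ converge to the reciprocal of that mean. Applying it to $\pi_j=q^u_jz_u^j$, and then using dominated convergence, gives finite positive limits
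$$\nu^u_mz_u^m\to C_u,\qquad \zeta_mz_b^m\to C_b\sum_jd_jz_b^j.\tag{4}$$

The roots have three properties that we use repeatedly.

- **(P1)** If $S\prec S'$ and $\rho_u\ne1$, then $|s_u|$ and $\theta_u$ are strictly smaller for $S'$, whenever they are defined. Indeed, $S'_e$ is stochastically larger than $S_e$ and has a different law.
- **(P2)** For $M\ge1$, let $S^{[M]}$ equal $MS$ with probability $1/M$ and zero otherwise. This operation multiplies $S_e$ by $M$. It therefore preserves $\prec$ and divides $s_u$ by $M$.
- **(P3)** On uniformly bounded shapes, $s_u$ is continuous under weak convergence, because the strictly decreasing functions $L$ converge pointwise.

The next inequality, proved in Appendix B, compares a general shape with the deterministic one.

**Lemma 2.** *Let $\kappa<0$ or $\kappa>1$. If $X>0$ is random and $\mathbb Ef(X)=f(x_0)$, then $\mathbb Ef(\kappa X)\ge f(\kappa x_0)$.*

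## IV. Structure of optimal thresholds

### A. Large buffers

Put $k=\rho_a/\rho_b$ and $K=r_b/c$. For $\rho_b>1$, define
$$K_0=\frac1{k-1},\qquad K_1=\frac{\sigma_b}{1-e^{-\rho_a\sigma_b}-\sigma_b},\qquad K_2=K_1e^{(k^2-1)K_1-1}.$$
Lemma 3 below shows that $K_0<K_1$.

**Theorem 1.**

1. *If $\lambda=\mu_b$, the parameters are monotone, and $T_B(S)\sim(\log B)/\theta_a$.*
2. *If $\lambda>\mu_b$, there is $K^*\in[K_1,K_2]$, depending only on $\rho_a$ and $\rho_b$, such that the parameters are monotone for $K\le K_0$ and for $K>K^*$, and are not monotone for $K_0<K<K^*$.*
3. *If $\mu_a<\lambda<\mu_b$, the parameters are not monotone.*
4. *If $\lambda=\mu_a$, then $B-T_B(S)\sim(\log B)/\theta_b$ for bounded $S$. Hence every bounded pair $S\prec S'$ has $T_B(S)>T_B(S')$ for large $B$.*
5. *If $\lambda<\mu_a$, the parameters are monotone if and only if $\delta_r\ge r_a\delta_\rho$. In that case $T_B(S)=B-1$ for large $B$.*

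As $r_a/r_b$ runs through its admissible range $(1,k)$, the parameter $K$ runs through $(1/\delta_\rho,\infty)$. When $\rho_b>1$, this interval contains $(K_0,K_1)$. Also, the condition in part 5 fails when $r_b$ is close to $r_a$. Hence we obtain the following.

**Corollary 1.** *Given $\mu_a<\mu_b$, the parameters are monotone for all admissible loss probabilities if and only if $\lambda=\mu_b$.*

Part 2 is the hardest. For $\rho_b>1$, write $s=s_b$ and $z=z_b$, and define the indices
$$\Phi_1=\frac1{\rho_aL(\rho_as)-1},\qquad \Phi_t=\Phi_1z^{1-t}+s\sum_{n=1}^{t-1}W^a_nz^{n-t}.\tag{5}$$
By (3), $1/\Phi_1=\sum_jd_jz^j>0$, so the indices increase to infinity. The index $\Phi_1$ equals $K_1$ for $S\equiv1$, and is unchanged by $S\mapsto S^{[M]}$. From now on, $s'$ denotes the value of $s$ for $S'$.

**Lemma 3.** *Let $\rho_b>1$.*

1. *Every shape has $K_0<\Phi_1\le K_1$. The infimum of $\Phi_1$ over bounded shapes is $K_0$.*
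2. *If $S\prec S'$, then $\Phi_t(S')-K_2\le(s'/s)(\Phi_t(S)-K_2)$ for every $t$.*
3. *$\Phi_t(S^{[M]})$ is continuous in $M\ge1$ and tends to $\Phi_1(S)$ as $M\to\infty$.*
4. *If $S\prec S'$, $t\ge2$ and $\Phi_t(S)\le\Phi_t(S')$, then $\Phi_1(S)<\Phi_1(S')$, and $\Phi_t(S^{[M]})<\Phi_t(S'^{[M]})$ for every $M>1$.*

The proof is in Appendix C.

*Proof of Theorem 1.* **Part 1.** Here $z_b=1$, so (4) gives $W^b_{B-1}\sim C_bB$, $\zeta_m\to C_b\delta_\rho$ and $W^a_n=\Theta(e^{\theta_an})$. Also $r_b\delta_\rho-c=\delta_r$. For fixed $x>0$, equation (1) yields
$$G_B(\lceil x\log B\rceil)=(C_b\delta_r+o(1))B-\Theta(B^{x\theta_a}).$$
This is eventually positive if $x<1/\theta_a$ and negative if $x>1/\theta_a$. Lemma 1 gives the asymptotics, and (P1) gives monotonicity.

**Part 2.** Fix $t$ and let $B\to\infty$. By (4), for each fixed $n$,
$$\sum_{m<B-t}\zeta_m\sim\frac{C_bz^{t+1-B}}{s\Phi_1},\qquad W^b_{B-1}\sim\frac{C_bz^{2-B}}s,\qquad \zeta_{B-n-1}\sim\frac{C_bz^{n+1-B}}{\Phi_1}.$$
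Therefore $s\Phi_1z^{B-t-1}G_B(t)/C_b\to c(K-\Phi_t)$. For large $B$ it follows that
$$\Phi_t<K\ \Rightarrow\ T_B\ge t,\qquad \Phi_t>K\ \Rightarrow\ T_B<t.\tag{6}$$
If $K\le K_0$, then Lemma 3(1) gives $T_B=0$ for every shape and large $B$.

Define
$$K^*=\sup\{x:\ \Phi_t(S)\le x\le\Phi_t(S')\text{ for some }t\ge1\text{ and }S\prec S'\}.$$
Since $s'<s$, Lemma 3(2) excludes $x>K_2$. Thus $K^*\le K_2$.

Suppose that $K>K^*$ and $S\prec S'$. Let $t$ be the last index with $\Phi_t(S)\le K$, or zero if there is none. If $t\ge1$, the definition of $K^*$ forces $\Phi_t(S')<K$. By (6), $T_B(S)\le t\le T_B(S')$ for large $B$.

Suppose that $K_0<K<K_1$. Lemma 3(1) provides a shape $S$, bounded by some $M$, with $\Phi_1(S)<K$. Let $S'=1^{[M]}$, which is the largest shape on $[0,M]$ in the convex order. Then $\Phi_1(S')=K_1>K$, so $T_B(S)>0=T_B(S')$ for large $B$. This also proves $K^*\ge K_1$.

Finally, suppose that $K_1\le K<K^*$. Choose $S\prec S'$ and $t$ with $\Phi_t(S)\le\Phi_t(S')$ and $\Phi_t(S')>K$. Necessarily $t\ge2$. By Lemma 3(3) and 3(4), the sets
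$$\{M>1:\Phi_t(S'^{[M]})>K\}\quad\text{and}\quad\{M>1:\Phi_t(S^{[M]})<K\}$$
are open and cover $(1,\infty)$. The first contains all $M$ near one. The second contains all large $M$, because $\Phi_1(S)<\Phi_1(S')\le K$. By connectedness they share a point $M$. Then $S^{[M]}\prec S'^{[M]}$, while (6) gives $T_B(S^{[M]})\ge t>T_B(S'^{[M]})$ for large $B$.

**Part 3** follows from Theorem 2 below.

**Part 4.** By (4), $W^a_n=\Theta(n)$ and $\zeta_m=\Theta(e^{-\theta_bm})$. For fixed $x>0$, equation (2) gives
$$G_B(B-\lceil x\log B\rceil)=\frac{\delta_r}{1-\rho_b}+o(1)-\Theta(B^{1-x\theta_b}).$$
Now apply Lemma 1 and (P1).

**Part 5.** For fixed $j\ge1$, dominated convergence in (2) gives
$$G_B(B-j)\to R_S(j):=\frac{\delta_r}{1-\rho_b}-\Big(r_b+\frac c{1-\rho_a}\Big)\sum_{m\ge j}\zeta_m.$$
The function $R_S$ increases strictly to a positive limit. Its value at zero is $R_S(0)=(\delta_r-r_a\delta_\rho)/(1-\rho_a)$, which does not depend on $S$. If this is nonnegative, then $R_S(1)>0$, and $T_B=B-1$ for large $B$.

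Otherwise, take $S\equiv1$ and $j$ with $R_S(j)>0$. For $S'=1^{[M]}$ we have $d_i\le1/M$, so $\zeta_m\le1/(M(1-\rho_b))$. Hence $R_{S'}(j)\to R_S(0)<0$ as $M\to\infty$. For a large fixed $M$ and all large $B$, we obtain $T_B(S)\ge B-j>T_B(S')$. ∎

### B. Arrival rates between the transmission rates

**Theorem 2.** *Let $\mu_a<\lambda<\mu_b$, and put $F^*=|\sigma_b|/(\sigma_a+|\sigma_b|)$.*

1. *For bounded $S$, $T_B(S)/B\to F(S):=\theta_b/(\theta_a+\theta_b)$.*
2. *For every shape, $\limsup_{B\to\infty}T_B(S)/B<F^*$.*
3. *For any $x_1,\dots,x_n\in(0,F^*)$, there is a convex transform chain of bounded shapes $S_1,\dots,S_n$ with $F(S_i)=x_i$ for every $i$.*

The construction shrinks the current shape almost to zero and places a new shape in its extreme upper tail. This increases variability, yet lets the new shape determine the threshold.

Fix an integer $N\ge1$, let $U$ be uniform on $(0,1)$, and for $0<\varepsilon<1$ put
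$$X=1-U^N,\qquad X_\varepsilon=\varepsilon^{-N}(X-1+\varepsilon^N)^+.$$
Then $X_\varepsilon=0$ with probability $1-\varepsilon$, and otherwise $X_\varepsilon$ has the law of $X$. Let $\mathcal C$ be the cone of nondecreasing convex piecewise linear functions on $[0,1]$ that vanish at zero. Call a shape *regular* if it equals $h(X)$ for a strictly increasing $h\in\mathcal C$.

**Lemma 4.** *For each regular shape $S$ there is $\varepsilon_0>0$ with the following property. Let $S'$ have mean one and equal $\delta S$, with $\delta>0$, plus finitely many terms $h(X_\varepsilon)$, with $h\in\mathcal C$ and $\varepsilon<\varepsilon_0$. Then $S'$ is regular and is a convex transform of $S$.*

*Proof.* Choose $\varepsilon_0$ so that $S$ is affine in $X$ on $[1-\varepsilon_0^N,1]$. Each $X_\varepsilon$ is then a positive multiple of $(S-v)^+$ for some $v>0$. Thus $S'$ is a strictly increasing convex piecewise linear function, vanishing at zero, both of $S$ and of $X$. ∎

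*Proof of Theorem 2.* **Part 1.** For $x\in(0,1)$, equations (2) and (4) give
$$G_B(\lceil xB\rceil)=\frac{\delta_r}{1-\rho_b}+o(1)-\Theta\big(e^{B(x\theta_a-(1-x)\theta_b)}\big).$$
The claim follows from Lemma 1.

**Part 2.** Apply Lemma 2 to $\rho_as_aS^*$, with $x_0=\rho_a\sigma_a$ and $\kappa=\rho_b\sigma_b/(\rho_a\sigma_a)<0$. By (3), the result is
$$\sum_jq^b_jy^j\ge1,\qquad\text{where } y=1+s_a|\sigma_b|/\sigma_a.$$
The sum may be infinite. For any $y_1>y$, some finite truncation of the series exceeds one at $y_1$, and so equals one at some $y_2\in(1,y_1)$. The renewal theorem for this truncation gives $\zeta_m\ge d_0\nu^b_m=\Omega(y_1^{-m})$.

By (2), $G_B(\lceil xB\rceil)\to-\infty$ whenever $x\theta_a>(1-x)\log y_1$. Letting $y_1\downarrow y$ gives
$$\limsup_B\frac{T_B}B\le\frac{\log y}{\theta_a+\log y}<F^*,$$
because $\log y<s_a|\sigma_b|/\sigma_a$ and $\theta_a>s_a$.

**Part 3.** By (P2), every bounded shape $Y$ satisfies
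$$F(Y^{[M]})\to F_0(Y):=\frac{|s_b(Y)|}{s_a(Y)+|s_b(Y)|}\qquad(M\to\infty).\tag{7}$$
Let $Y^+=X/\mathbb EX$. As $N\to\infty$, it tends to one and is bounded by two. By (P3), we can fix $N$ with $F_0(Y^+)>\max_ix_i$.

Fix $\eta>0$ with $\rho_a(1-\eta)>1$, and let
$$Y^-=(1-\eta)Y^++\eta X_\xi/\mathbb EX_\xi .$$
There is $s_0>0$ with $1-\mathbb Ee^{-\rho_as_0(1-\eta)Y^+}>s_0$. Since $Y^-\ge(1-\eta)Y^+$, we have $s_a(Y^-)>s_0$ for every $\xi$. On the other hand, Jensen's inequality on the event $\{U<\xi\}$ gives $\mathbb Ee^{vY^-}\ge\xi e^{v\eta/\xi}$ for every $v>0$. This tends to infinity as $\xi\to0$, so $s_b(Y^-)\to0$. Fix $\xi$ with $F_0(Y^-)<\min_ix_i$, and write $Y^\pm=h^\pm(X)$ with $h^\pm\in\mathcal C$.

Start from $S_0=Y^+$. Given a regular $S_{i-1}$, consider the shapes
$$S(\tau)=\delta S_{i-1}+\frac{1-\delta}\varepsilon\big[\tau h^+(X_\varepsilon)+(1-\tau)h^-(X_\varepsilon)\big],\qquad0\le\tau\le1.$$
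For $\delta=0$, the endpoints have the laws of $(Y^\pm)^{[1/\varepsilon]}$. Choose first $\varepsilon$ and then $\delta>0$ small. By (7) and (P3), $F(S(0))<x_i<F(S(1))$. By continuity, some $\tau$ gives $F(S(\tau))=x_i$. Lemma 4 allows us to take $S_i=S(\tau)$. ∎

### C. Fixed buffers

Without waiting room, point $u$ has throughput $r_u/(1+\rho_u)$. Call the points *balanced* if these two throughputs are equal, or equivalently if $\delta_r=c$. Admissible balanced loss probabilities exist for all $\lambda$ and all $\mu_a<\mu_b$.

**Theorem 3.** *Fix $B\ge3$.*

1. *If the points are balanced, then for every infinite sequence $t_1,t_2,\dots$ in $\{0,\dots,B-1\}$ there is a convex transform chain of bounded shapes $S_1,S_2,\dots$ such that $t_i$ is the unique optimal threshold for $S_i$.*
2. *If they are not balanced, there is no chain $S_1\prec S_2\prec\cdots$ along which both $0$ and $B-1$ are optimal infinitely often.*

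*Proof.* Formula (1) defines $G_B$ for any nonnegative random variable, whatever its mean. It depends continuously on finitely many $q^u_j$, so it is continuous under weak convergence. Below, conditions at $t=0$ and $t=B$ are vacuous.

**Part 1.** Take $N=1$. For $y>0$, let $\bar q^u_j$ and $\bar d_j$ be the coefficients that belong to $yX$. Those of $yX_\varepsilon$ are $\varepsilon\bar q^u_j$ and $\varepsilon\bar d_j$. For the latter variable, therefore,
$$W^u_n=1+\varepsilon\sum_{m<n}\bar q^u_m+O(\varepsilon^2),\qquad \zeta_m=\varepsilon\bar d_m+O(\varepsilon^2).$$
Since $\delta_r=c$, the constant terms in (1) cancel, and as $\varepsilon\to0$,
$$\frac{G_B(t)}\varepsilon\to\bar G_y(t):=r_b\sum_{m=0}^{B-t-1}\bar d_m-c\sum_{m=0}^{B-2}\bar q^b_m-c\sum_{m=B-t}^{B-2}\bar d_m.$$
This limit is continuous in $y$ and strictly decreasing in $t$. As $y\to\infty$, it tends to $-c(B-1)$. As $y\to0$, it equals
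$$(r_b\delta_\rho-c\rho_b)\,y\,\mathbb EX+O(y^2)=c\,y\,\mathbb EX+O(y^2).$$
Hence the open sets $\{y:\bar G_y(t_i)>0\}$ and $\{y:\bar G_y(t_i+1)<0\}$ are nonempty and cover $(0,\infty)$. Choose $y$ in their intersection.

Start from $S_0=X/\mathbb EX$. Given a regular $S_{i-1}$, choose $\varepsilon<\varepsilon_0$ so small that $y\varepsilon<1$ and that $G_B(t_i)>0>G_B(t_i+1)$ holds for $yX_\varepsilon$. Put
$$S_i=\delta S_{i-1}+yX_\varepsilon+(1-\delta-y\,\mathbb EX_\varepsilon)\frac{X_\xi}{\mathbb EX_\xi}.$$
This variable has mean one and converges weakly to $yX_\varepsilon$ as $\delta,\xi\to0$. For small positive $\delta$ and $\xi$, the strict inequalities persist. Lemmas 1 and 4 complete the induction.

**Part 2.** Along a chain, the Laplace transforms increase and the laws are tight. Hence $S_i$ converges weakly to some $S_\infty$. If both extreme thresholds are optimal infinitely often, then $G_B(1)\le0\le G_B(B-1)$ at $S_\infty$.

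Since $B\ge3$, this contradicts the strict decrease of $G_B$ unless $S_\infty=0$ almost surely. In that case $G_B\equiv\delta_r-c$, so the points are balanced. ∎

The counterexamples also apply to the discounted criterion of [1]. At a fixed $B$ there are finitely many stationary deterministic policies. For each of them, the discount rate times its value tends to its throughput as the rate tends to zero. Hence every strict reversal above persists, at that $B$, for all sufficiently small discount rates.

## V. Numerical illustration

We evaluate our formulas at the parameters of [1, Sec. V-B], namely $\mu_a=10$, $\mu_b=13$, $p_a=0.25$ and $p_b=0.42$. For the exponential shape, criterion (1) recovers both reported thresholds.

| $\lambda$ | $B$ | Threshold $t$ in [1] | $G_B(t)$ | $G_B(t+1)$ |
|---|---|---|---|---|
| 17 | 10 | 6 | $\approx0.37$ | $\approx-0.15$ |
| 13 | 50 | 21 | $\approx0.6$ | $\approx-0.8$ |

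In the first experiment, $K_0\approx3.33$, $K_1\approx4.86$, $K_2\approx51$ and $K\approx111$. These parameters are monotone. Changing $p_a$ to $0.35$ gives $K\approx4.26$, where the conjecture fails.

The second experiment has $\lambda=\mu_b$, so its parameters are also monotone. For every $\lambda\in(10,13)$, the conjecture fails by Theorem 2.

## VI. Conclusion

For large buffers and finite-variance shapes, the optimal threshold increases with variability for all loss probabilities only when $\lambda=\mu_b$. Between the two transmission rates, its limiting position in the buffer can move arbitrarily below a sharp ceiling.

We have bounded $K^*$ without computing it, and we have not decided the boundary case $K=K^*$. Our positive results also allow the required buffer size to depend on the pair of shapes, so they do not certify a given size such as $B=10$ or $B=50$.

## Appendix

### A. Proof of Lemma 1

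The embedded chain on $\{0,\dots,B-1\}$ is irreducible under every stationary policy. Hence the average-reward optimality equation has a solution $(g,V)$, where $g$ is the optimal throughput, and the optimal stationary policies are exactly those that attain its maxima [13, Ch. 11].

A transmission that starts with $n$ packets leaves $\min(n+A_u,B)-1$. With $D_m=V(B-m)-V(B-m-1)$, the equation at $n=B-m\ge1$ reads
$$D_m=\max_u\Big[r_u-g\rho_u+\sum_{j=0}^{m-1}q^u_jD_{m-j}\Big].\tag{8}$$
Equivalently,
$$D_m=\max_u\frac{r_u-g\rho_u+\sum_{j=1}^{m-1}q^u_jD_{m-j}}{1-q^u_0}.$$
The transmitter idles for a positive fraction of time, so $g<r_b/\rho_b$ and $D_1>0$. Induction gives $0<D_1<D_2<\cdots$.

The advantage of $a$ over $b$ in (8) is $\delta_r-g\delta_\rho+\sum_{j<m}d_jD_{m-j}$, which increases strictly with $m$. This proves the threshold property.

Now fix a threshold $t$, and let $u(i)$ be its action at backlog $i$. Let $v_j$ be the mean number of transmissions per busy period that start with $j$ packets. Equating upward and downward crossings between $j-1$ and $j$ gives
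$$v_j=\mathbf 1_{\{j=1\}}+\sum_{i=1}^jv_iq^{u(i)}_{j-i},\qquad1\le j\le B-1.$$
Thus $v_j=\nu^a_{j-1}$ for $j\le t$. Substituting $q^a=q^b+d$ and solving the triangular system gives, for all $j$,
$$v_j=\nu^b_{j-1}+\sum_{i=1}^{\min(j,t)}\nu^a_{i-1}\zeta_{j-i}.$$
Put $Z_n=\sum_{m<n}\zeta_m$. The mean numbers of slow transmissions and of all transmissions per busy period are
$$n_a=W^a_t,\qquad n_*=W^b_{B-1}+\sum_{i=1}^t\nu^a_{i-1}Z_{B-i}.$$
An idle period has mean one, so the renewal reward theorem gives
$$g_t=\frac{r_bn_*+\delta_rn_a}{1+\rho_bn_*+\delta_\rho n_a}.$$
Passing from $t-1$ to $t$ increases $(n_a,n_*)$ by $\nu^a_{t-1}(1,Z_{B-t})$. Cross-multiplication shows that $g_t-g_{t-1}$ has the sign of
$$\delta_r+r_bZ_{B-t}-c(n_*-Z_{B-t}n_a).$$
Since $Z_{B-i}-Z_{B-t}=\sum_{n=i}^{t-1}\zeta_{B-n-1}$, this expression equals $G_B(t)$. ∎

### B. Proof of Lemma 2

By Jensen's inequality, it suffices to show that $f(\kappa x)$ is a convex function of $f(x)$ for $x>0$. Since $f$ decreases, we need $\kappa f'(\kappa x)/f'(x)$ to decrease in $x$.

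For $\kappa<0$, this holds because $-f'(x)=\int_0^1ve^{-xv}dv$ is positive and decreasing on $\mathbb R$.

For $\kappa>1$, write $-f'(x)=I(x)/x^2$ with $I(x)=\int_0^xve^{-v}dv$. The function $xI'(x)/I(x)=x^2/(e^x-1-x)$ decreases. Hence $I(\kappa x)/I(x)$ decreases, as required. ∎

### C. Proof of Lemma 3

**Property 1 [Range of the first index].** Since $L(\rho_as)<L(\rho_bs)=1/\rho_b$, we have $\Phi_1>K_0$. Apply Lemma 2 to $\rho_bsS^*$, with $x_0=\rho_b\sigma_b$ and $\kappa=k$. This gives $L(\rho_as)\ge f(\rho_a\sigma_b)$, that is, $\Phi_1\le K_1$.

For the infimum, let $S$ equal $1$ with probability $1/\rho_b$, equal $M$ with probability $(1-1/\rho_b)/M$, and equal zero otherwise. Then
$$L(x)=f(x)/\rho_b+(1-1/\rho_b)f(Mx).$$
For each $x>0$ this is less than $1/\rho_b$ when $M$ is large, so $s\to0$ as $M\to\infty$. Hence $\rho_aL(\rho_as)\ge kf(\rho_as)\to k$, and $\Phi_1\to K_0$.

**An integral representation.** The remaining properties use the classical Beneš-type series
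$$H_S(x)=\sum_{i\ge0}\rho_a^i\,\mathbb P\big(\rho_a(S_{e,1}+\dots+S_{e,i})\le x\big),$$
where the $S_{e,i}$ are independent copies of $S_e$. Its Laplace–Stieltjes transform at $v>s_a$ is $1/(1-\rho_aL(\rho_av))$. In particular, $H_S(x)=O(e^{vx})$ for such $v$.

Let $E_n$ be a sum of $n$ independent unit exponentials, with $E_0=0$. Setting $v=1-w$ and comparing coefficients through (3) gives
$$\nu^a_m=\int_{[0,\infty)}e^{-x}\frac{x^m}{m!}\,dH_S(x),\qquad W^a_n=\mathbb EH_S(E_n).$$
If $S\prec S'$, then $H_{S'}\le H_S$, and so $W^a_n(S')\le W^a_n(S)$ (compare [8]).

Let $\varphi_S$ be the increasing absolutely continuous solution of
$$\frac{d\varphi_S}{dx}=s(\varphi_S+H_S),\qquad\varphi_S(0)=\Phi_1(S).\tag{9}$$
It is $O(e^{vx})$ for some $v<1$, so the expectations below are finite. The density of $E_t$ at $x$ equals $\mathbb P(E_{t-1}\le x<E_t)$. Therefore
$$\mathbb E\varphi_S(E_t)-\mathbb E\varphi_S(E_{t-1})=s\big(\mathbb E\varphi_S(E_t)+W^a_t\big).$$
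This is the recurrence $z\Phi_{t+1}=\Phi_t+sW^a_t$ satisfied by (5). Hence $\Phi_t(S)=\mathbb E\varphi_S(E_{t-1})$.

By (P2), passing to $S^{[M]}$ replaces $H_S(x)$ and $\varphi_S(x)$ by $H_S(x/M)$ and $\varphi_S(x/M)$. Thus
$$\Phi_t(S^{[M]})=\mathbb E\varphi_S(E_{t-1}/M).\tag{10}$$

**Property 2 [Comparison inequality].** We must show that $(\Phi_t-K_2)/s$ does not increase from $S$ to $S'$. The sum $\sum_{n<t}W^a_nz^{n-t}$ does not increase, because $W^a_n$ does not and $z$ increases. It remains to treat $(P-K_2)/s$, where $P=\Phi_1z^{1-t}$.

Mix the laws of $S$ and $S'$ with weights $1-\tau$ and $\tau$, and let a dot denote differentiation in $\tau$. The function $\psi(x)=xL(x)$ is increasing and strictly concave in $x$. At fixed $x$, we have $\dot\psi(x)=-x^2J(x)$, where
$$J(x)=\int_0^\infty e^{-xy}\big[\mathbb E(S'-y)^+-\mathbb E(S-y)^+\big]dy$$
is positive and decreasing.

Put $\beta_u=\rho_u\,\partial_x\psi(\rho_us)$. Concavity and $s=\psi(\rho_bs)$ give $0<\beta_b<1$ and $\beta_a\le k\beta_b$. By implicit differentiation, $\eta:=-\dot s/s$ satisfies
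$$\eta s(1-\beta_b)=\rho_b^2s^2J(\rho_bs)>0.$$
Write $\Phi_1=s/Q$ with $Q=\psi(\rho_as)-s$. Then
$$\dot Q=\eta s(1-\beta_a)-\rho_a^2s^2J(\rho_as)\ge\eta s\big[1-\beta_a-k^2(1-\beta_b)\big]\ge-\eta s(k^2-1).$$
Let $\ell=(t-1)\log(1/z)$, so that $P=\Phi_1e^\ell$ and $\ell\le(t-1)s/z$. Since $\dot z=\eta s$,
$$\frac{\dot P}P=-\eta-\frac{\dot Q}Q-\frac{(t-1)\eta s}z\le\eta\big[-1+(k^2-1)\Phi_1-\ell\big].$$
For all real $v$ and $\ell$, we have $e^\ell(v-\ell)\le e^{v-1}$. Together with $\Phi_1\le K_1$, this gives $\dot P\le\eta(K_2-P)$. Consequently,
$$\frac d{d\tau}\frac{P-K_2}s=\frac{\dot P+\eta(P-K_2)}s\le0.$$

**Property 3 [Continuity].** This follows from (10) by dominated convergence.

**Property 4 [Single crossing].** Let $\Delta=\varphi_{S'}-\varphi_S$. Since $s'<s$ and $H_{S'}\le H_S$, equation (9) gives, almost everywhere,
$$\frac{d\Delta}{dx}\le s'\Delta-(s-s')(\varphi_S+H_S)<s'\Delta.$$
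Thus $e^{-s'x}\Delta(x)$ is strictly decreasing. By hypothesis $\mathbb E\Delta(E_{t-1})\ge0$, with $t\ge2$. Hence there is $x_0\in(0,\infty]$ such that $\Delta$ is positive on $[0,x_0)$ and negative beyond $x_0$. In particular, $\Phi_1(S)<\Phi_1(S')$.

For $M>1$, the density of $E_{t-1}/M$ relative to that of $E_{t-1}$ is $\omega(x)=M^{t-1}e^{-(M-1)x}$, which is strictly decreasing. With $\omega(\infty)=0$, we obtain
$$\mathbb E\Delta(E_{t-1}/M)=\mathbb E\big[\Delta(E_{t-1})\,\omega(E_{t-1})\big]>\omega(x_0)\,\mathbb E\Delta(E_{t-1})\ge0.$$
By (10), this is the remaining claim. ∎

## References

[1] M. Shifrin, D. S. Menasché, A. Cohen, O. Gurewitz and D. Goeckel, "An SMDP approach to optimal PHY configuration in wireless networks," *Proc. WONS*, 2017; arXiv:1610.05598.

[2] M. Shifrin, D. S. Menasché, A. Cohen, D. Goeckel and O. Gurewitz, "Optimal PHY configuration in wireless networks," *IEEE/ACM Trans. Networking*, 2020.

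[3] A. Karnik and C. Rosenberg, "Optimal control of service rate and reliability in scheduling over wireless channels," *Proc. COMSNETS*, 2012.

[4] R. Schassberger, "A note on optimal service selection in a single server queue," *Management Science*, vol. 21, no. 11, 1975.

[5] S. Stidham and R. R. Weber, "Monotonic and insensitive optimal policies for control of queues with undiscounted costs," *Operations Research*, vol. 37, no. 4, 1989.

[6] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[7] V. M. Abramov, "Optimal control of a large dam," *J. Applied Probability*, vol. 44, 2007.

[8] M. Miyazawa and J. G. Shanthikumar, "Monotonicity of the loss probability of single server finite queue with respect to convex order of arrival or service processes," *Probability in the Engineering and Informational Sciences*, vol. 5, 1991.

[9] J.-S. Song, "The effect of leadtime uncertainty in a simple stochastic inventory model," *Management Science*, vol. 40, no. 5, 1994.

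[10] W. R. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

[11] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
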